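# Local Parameter Design for DIGing: Finite-Time Convergence on Every Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one step size and one consensus gain shared by all agents, DIGing cannot minimize the unweighted sum of squares at a rate below $0.6$. We ask for the optimal rate when each agent has its own constant step size and gain. The answer is zero: on every connected weighted graph with $N$ agents, suitable real parameters give the exact minimizer after $2N-1$ iterations. More generally, a degree argument assigns any stable real characteristic polynomial, for any strongly convex quadratic objectives. On the unweighted problem, termination requires unequal gains and a negative step size.

**Keywords:** DIGing, Local Parameter Design, Finite-Time Convergence, Pole Assignment, Brouwer Degree

## 1. Introduction

Gradient tracking lets a network minimize a sum of local functions exactly, using constant step sizes. Its basic form is the DIGing algorithm of Nedić et al. (2017a). Agent-dependent step sizes were studied by Xu et al. (2015) and Nedić et al. (2017b), who treat the differences between agents as a perturbation to be tolerated.

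The limits of common parameters are now known exactly. Tian et al. (2026a) study DIGing on the unweighted sum of squares, with step size $\alpha$ and mixing matrix $I-\varepsilon\mathcal L$. If $\kappa=\lambda_2/\lambda_N$ is the eigenvalue ratio of the Laplacian $\mathcal L$, the optimal rate is

$$\gamma^*(\kappa)=\frac{4-\kappa^2+\kappa\sqrt{\kappa^2+8\kappa}}{2(\kappa^2+2\kappa+2)}\ \ge\ 0.6. \tag{1}$$

They conclude that faster convergence calls for a different iteration. Tian et al. (2026b) obtain exact worst-case rates for smooth strongly convex objectives, again with a common step size. For average consensus with one memory tap and common parameters, the optimal rate is $(1-\sqrt\kappa)/(1+\sqrt\kappa)$ (Yi et al., 2021).

Finite-time averaging is possible by other means. The standard schemes for general graphs use time-varying coefficients (Hendrickx et al., 2014) or reconstruct the average from a history of iterates (Sundaram and Hadjicostis, 2008). Nguyen et al. (2023) use time-varying finite-time consensus sequences inside gradient tracking.

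In this paper, we let each agent have its own constants $\alpha_i$ and $\varepsilon_i$, and ask how fast DIGing can then be. The edge weights, the memory and the number of messages stay the same. For a scalar problem there are now $2N$ parameters and $2N-1$ poles. We prove the following.

- On every connected weighted graph, real parameters can produce any stable real characteristic polynomial. In particular, DIGing can solve the unweighted problem exactly in $2N-1$ iterations.
- With matrix parameters that are diagonal except at one agent, every strongly convex quadratic problem in $\mathbb R^d$ can be solved in $(2N-1)d$ iterations. For smooth objectives, this gives local superlinear convergence.
- On the unweighted problem, termination is impossible with nonnegative step sizes, with a common gain, or uniformly over the graphs with given spectral bounds $\underline\lambda<\overline\lambda$.

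The closest mathematical results concern inverse eigenvalue problems. Friedland (1975) showed that a matrix with nonzero principal minors can be given any spectrum by a complex diagonal factor. Alexander (1978) solved the complex additive problem by a degree argument, and we follow that strategy. Over the reals, both statements fail for symmetric positive definite matrices. Degree theory has given real solutions under extra conditions on the data (Hadeler, 1971), and for generic plants of certain dimensions in output feedback (Eremenko and Gabrielov, 2002).

For DIGing, we obtain real solutions with no genericity assumption. The two states of an agent supply a real quadratic factor, and multiplication of $m$ real quadratics has degree $m!$. The latter fact is known from real proofs of the fundamental theorem of algebra (Pushkar', 1997). Our main step is to show that the coupling through the graph cannot change this degree.

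## 2. Preliminary

### 2.1 Problem Formulation and Notations

Let $N\ge2$ and consider

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^N f_i(x),\qquad f_i(x)=\tfrac12(x-r_i)^TH_i(x-r_i), \tag{2}$$

where each $H_i$ is symmetric positive definite. The minimizer is denoted by $x^*$. The *unweighted problem* has $H_i=I_d$, so that $x^*=\frac1N\sum_i r_i$.

We write $\mathbf 1$ for the all-ones vector and $\mathbf e_l$ for a unit vector. The submatrix of $X$ with rows $S$ and columns $T$ is $X_{ST}$, and $X_S=X_{SS}$. An empty determinant equals $1$. Throughout,

$$n=Nd,\qquad \nu=(2N-1)d.$$

### 2.2 Spectral Graph Theory

**Assumption 1.** The graph is undirected and connected, with fixed weights $w_{ij}=w_{ji}\ge0$.

The Laplacian has entries $\mathcal L_{ij}=-w_{ij}$ for $i\ne j$ and $\mathcal L_{ii}=D_i=\sum_{j\ne i}w_{ij}$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

**Lemma 1** (Weighted matrix-tree theorem). Deleting row $l$ and column $l$ of $\mathcal L$ leaves a positive definite matrix. Its determinant $\tau$ does not depend on $l$, and $\lambda_2\cdots\lambda_N=N\tau$.

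We denote by $g^{(l)}$ the inverse of this matrix, padded with zeros in row and column $l$.

### 2.3 Brouwer Degree

**Lemma 2** (Deimling, 1985). Let $U\subset\mathbb R^\nu$ be bounded and open, let $\Psi:\overline U\to\mathbb R^\nu$ be continuous, and let $q\notin\Psi(\partial U)$. The integer $\deg(\Psi,U,q)$ has the following properties.

1. If it is nonzero, then $q\in\Psi(U)$.
2. It is constant along continuous deformations $(\Psi_t,q_t)$ with $q_t\notin\Psi_t(\partial U)$.
3. If $\Psi$ is $C^1$ and its Jacobian determinant is nonzero at every preimage of $q$, then it is the sum of the signs of these determinants.

## 3. DIGing algorithm with local parameters

We consider the iteration

$$\begin{aligned}
x_i(k+1)&=x_i(k)-\varepsilon_i\sum_{j}w_{ij}\big(x_i(k)-x_j(k)\big)-\alpha_iy_i(k),\\
y_i(k+1)&=y_i(k)-\sum_{j}w_{ij}\big(\varepsilon_iy_i(k)-\varepsilon_jy_j(k)\big)+\nabla f_i(x_i(k+1))-\nabla f_i(x_i(k)),
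\end{aligned}\tag{3}$$

with arbitrary $x_i(0)$ and $y_i(0)=\nabla f_i(x_i(0))$. Agent $i$ broadcasts $x_i$ and $\varepsilon_iy_i$. Summing the second line over $i$ gives the tracking identity

$$\sum_i y_i(k)=\sum_i\nabla f_i(x_i(k)).\tag{4}$$

For $\alpha_i\equiv\alpha$ and $\varepsilon_i\equiv\varepsilon$, (3) is the algorithm of Tian et al. (2026a).

On the unweighted problem the coordinates decouple, and we use scalar parameters. For general $H_i$, the parameters are real $d\times d$ matrices, with $\varepsilon_i$ diagonal. Set

$$K=\mathcal L\otimes I_d,\qquad E=\operatorname{diag}(\varepsilon_i),\qquad A=\operatorname{diag}(\alpha_i),\qquad H=\operatorname{diag}(H_i).$$

**Remark 1.** The two lines of (3) mix with $I-EK$ and its transpose, which is the push–pull form of gradient tracking (Pu et al., 2021). In the variables $x_i$ and $\varepsilon_iy_i$, both lines mix with $I-EK$. As with $I-\varepsilon\mathcal L$, the diagonal entries of this matrix may be negative.

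**Definition 1.** Let $\xi(k)$ stack the errors $x_i(k)-x^*$. The convergence rate $\gamma$ is the supremum of $\limsup_{k\to\infty}\|\xi(k)\|^{1/k}$ over all data $r_i$ and initial points $x_i(0)$.

The design problem is to minimize $\gamma$ over the local parameters, given the graph and the matrices $H_i$.

## 4. Convergence analysis and optimal parameter design

### 4.1 Problem Transformation and Decomposition

In terms of the error, (3) is the linear system

$$\begin{bmatrix}\xi(k+1)\\ y(k+1)\end{bmatrix}=(I-M)\begin{bmatrix}\xi(k)\\ y(k)\end{bmatrix},\qquad
M=\begin{bmatrix}EK&A\\ HEK&KE+HA\end{bmatrix}.\tag{5}$$

Subtracting $H$ times the first block row of $uI-M$ from the second gives

$$\chi(u):=\det(uI-M)=\det\begin{bmatrix}uI-EK&-A\\-uH&uI-KE\end{bmatrix}.\tag{6}$$

Let $\mathcal V=\{(\xi,y):\sum_i(y_i-H_i\xi_i)=0\}$, a subspace of dimension $\nu$.

**Lemma 3.** The possible initial errors form exactly $\mathcal V$, and $M$ maps $\mathbb R^{2n}$ into $\mathcal V$. Hence

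$$\chi(u)=u^dp(u),\qquad p(u)=\prod_{h=1}^{\nu}(u-u_h),$$

where $p$ is the characteristic polynomial of $M|_{\mathcal V}$. Moreover, $\gamma\le\max_h|1-u_h|$, with equality if $A$ is diagonal.

*Proof.* Initially, $y_i-H_i\xi_i=H_i(x^*-r_i)$, and these vectors sum to zero. Conversely, any $(\xi,y)\in\mathcal V$ arises from $x_i(0)=\xi_i$ and $r_i=\xi_i-H_i^{-1}y_i$, for which $x^*=0$.

If $(\xi',y')=M(\xi,y)$, then $y'-H\xi'=KEy$, whose blocks sum to zero. This proves the factorization and the upper bound on $\gamma$.

Now let $A$ be diagonal, and let $(\xi,y)$ be a complex eigenvector of $M|_{\mathcal V}$ for $u_h$. If $\xi\ne0$, its real or imaginary part is an initial error with rate $|1-u_h|$. If $\xi=0$, then $Ay=0$ and $KEy=u_hy$. Every trajectory then satisfies $y^T\xi(k)=(1-u_h)^ky^T\xi(0)$, and $\xi(0)$ is arbitrary. In both cases $\gamma\ge|1-u_h|$. ∎

Since $E$ and $A$ need not commute with $K$, graph frequencies do not decouple (5). We instead split the coordinates according to which parameters vanish. The next lemma shows that the lowest term of $\chi$ never cancels.

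**Lemma 4.** Let $\chi$ be the last determinant in (6), for arbitrary real symmetric $n\times n$ matrices $K$ and $H$ with $H\succ0$. Partition $\{1,\dots,n\}=Z_0\cup Z_1\cup P$, and suppose that

- $E$ is diagonal, with nonzero diagonal entries exactly on $P$;
- $A=0_{Z_0}\oplus A_{Z_1}\oplus A_P$;
- $A_{Z_1}$ and $K_P$ are invertible.

Then, for some $C>0$,

$$\chi(u)=u^{2|Z_0|+|Z_1|}\Big[(-1)^{|Z_1|}\,C\det A_{Z_1}+O(u)\Big]\qquad(u\to0).\tag{7}$$

*Proof.* Put $Z=Z_0\cup Z_1$, order the coordinates as $(Z,P)$, and define

$$B=-K_P^{-1}K_{PZ},\qquad \Phi=\begin{bmatrix}I\\B\end{bmatrix},\qquad \Gamma=\Phi^TH\Phi\succ0.$$

Order the block rows and columns of (6) as $(\xi_Z,y_Z,\xi_P,y_P)$. Add column $\xi_P$, multiplied on the right by $B$, to column $\xi_Z$. Then add $B^T$ times row $y_P$ to row $y_Z$. Since $K_{PZ}+K_PB=0$ and $K$ is symmetric, we obtain

$$\chi(u)=\det\begin{bmatrix}
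uI&-A_Z&0&0\\
-u\Gamma&uI&-u(H_{ZP}+B^TH_P)&uB^T\\
uB&0&uI-E_PK_P&-A_P\\
-u(H_{PZ}+H_PB)&0&-uH_P&uI-K_PE_P
\end{bmatrix}.$$

Extract a factor $u$ from each row of the second block row, and from each $Z_0$ row of the first. This removes $u^{2|Z_0|+|Z_1|}$.

At $u=0$, the remaining matrix is block upper triangular. Its lower right part has determinant $(\det E_P\det K_P)^2$. With $\Pi=I_{Z_0}\oplus0_{Z_1}$, its upper left part has determinant

$$\det\begin{bmatrix}\Pi&-A_Z\\-\Gamma&I\end{bmatrix}=\det(\Pi-A_Z\Gamma)=(-1)^{|Z_1|}\det A_{Z_1}\det\Gamma_{Z_1}.$$

Thus (7) holds with $C=(\det E_P\det K_P)^2\det\Gamma_{Z_1}>0$. ∎

### 4.2 Optimal Parameter Design

We first choose a family with exactly $\nu$ parameters. Write $\nu=2m+\delta$ with $\delta\in\{0,1\}$. Then $\delta\equiv d\pmod 2$ and $m=n-d+\lfloor d/2\rfloor$. Let

$$\theta=(a_1,b_1,\dots,a_m,b_m,c)\in\mathbb R^\nu,$$

where $c$ is present only if $\delta=1$. The parameters are assigned as follows.

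- On the $n-d$ coordinates of agents $2,\dots,N$, the matrices $A$ and $E$ are diagonal, with entries $a_j$ and $b_j$ respectively, for $j\le n-d$.
- Agent 1 has $\varepsilon_1=0$ for now. Its step size $\alpha_1$ is block diagonal, with blocks $\begin{bmatrix}0&-b_j\\ b_j&a_j\end{bmatrix}$ for $n-d<j\le m$, and the scalar block $c$ if $\delta=1$.

For $d=1$, this just says that $\theta$ lists $(\alpha_i,\varepsilon_i)$ for $i\ge2$, together with $\alpha_1$.

Next we remove the coupling between agents continuously. For $t\in[0,1]$, let $\chi_{t,\theta}$ be (6) with $K$ and $H$ replaced by

$$K_t=(1-t)K+tI,\qquad H_t=(1-t)H+tI,$$

and put $\Psi_t(\theta)=u^{-d}\chi_{t,\theta}(u)$. We identify real monic polynomials of degree $\nu$ with $\mathbb R^\nu$, and define the convex open sets

$$\Omega=\{\theta:\ b_1,\dots,b_m>0,\ c>0\},\qquad \mathcal P=\{q:\ (-1)^\nu q(0)>0\}.$$

**Lemma 5.** Each $\Psi_t(\theta)$ is a monic polynomial of degree $\nu$. For every compact $\Sigma\subset\mathcal P$, the set

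$$\Theta=\{\theta\in\overline\Omega:\ \Psi_t(\theta)\in\Sigma\text{ for some }t\in[0,1]\}$$

is a compact subset of $\Omega$.

*Proof.* We check that Lemma 4 applies for every $t$ and every $\theta\in\mathbb R^\nu$. The support $P$ of $E$ avoids the coordinates of agent 1, so $(K_t)_P\succ0$ by Lemma 1. On the complement $Z$, the matrix $A$ is a direct sum of scalars and invertible $2\times2$ blocks, because a block with $b_j=0$ is diagonal. Take $Z_0$ to be the positions of the zero scalars.

By (7), $\chi_{t,\theta}$ vanishes at $0$ to order exactly $2|Z_0|+|Z_1|$. This has three consequences.

(a) The order is at least $|Z|\ge d$, so $\Psi_t(\theta)$ is a polynomial.

(b) If $\theta\ne0$, then $Z_1\cup P\neq\emptyset$. The order is then less than $2n$, so $\Psi_t(\theta)\ne u^\nu$.

(c) If $c$ or some $b_j$ vanishes, then $|Z|>d$ or $Z_0\ne\emptyset$. The order then exceeds $d$, so $\Psi_t(\theta)\notin\mathcal P$.

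Write $\Psi_t(\theta)=u^\nu+\sum_{h=1}^\nu\psi_h(t,\theta)u^{\nu-h}$. Every entry of the matrix in (6) is a linear form in $(u,\theta)$, so $\psi_h$ is homogeneous of degree $h$ in $\theta$. By (b), the continuous function $\max_h|\psi_h|^{1/h}$ has a positive minimum $\mu$ on $[0,1]\times\{\|\theta\|=1\}$. Hence

$$\max_h|\psi_h(t,\theta)|^{1/h}\ge\mu\|\theta\|\qquad\text{for all }t,\theta.$$

Therefore $\Theta$ is bounded. It is closed because $[0,1]$ and $\Sigma$ are compact, and it avoids $\partial\Omega$ by (c). ∎

We can now assign the poles.

**Theorem 1.** Suppose Assumption 1 holds, and consider problem (2). Let $\phi$ be any real monic polynomial of degree $\nu$ with $\phi(1)>0$. Then there are real parameters for which $(I-M)|_{\mathcal V}$ has characteristic polynomial $\phi$.

Every $\varepsilon_i$ can be taken diagonal and positive definite, $\alpha_2,\dots,\alpha_N$ diagonal, and $\alpha_1$ block diagonal with blocks of size at most two.

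The condition $\phi(1)>0$ holds whenever all roots of $\phi$ lie in the open unit disk.

*Proof.* We must achieve $p=q$, where $q(u)=(-1)^\nu\phi(1-u)\in\mathcal P$. Let

$$q_0(u)=(u-1)^\delta\prod_{j=1}^m(u^2+j^2)\in\mathcal P,$$

and let $\Sigma\subset\mathcal P$ be the segment from $q$ to $q_0$. By Lemma 5, there is a bounded open set $U$ with $\Theta\subset U$ and $\overline U\subset\Omega$. Then $\Psi_t(\partial U)$ misses $\Sigma$ for all $t$, and Lemma 2 gives

$$\deg(\Psi_0,U,q)=\deg(\Psi_1,U,q_0).\tag{8}$$

We compute the right side. At $t=1$ we have $\chi_{1,\theta}=\det\big((uI-E)^2-uA\big)$, so

$$\Psi_1(\theta)=(u-c)^\delta\prod_{j\le n-d}\big(u^2-(a_j+2b_j)u+b_j^2\big)\prod_{j>n-d}\big(u^2-a_ju+b_j^2\big).\tag{9}$$

Consider the map from $\theta$ to the ordered list of monic factors in (9). It is a diffeomorphism from $\Omega$ onto the lists in which each quadratic has a positive constant term and the linear factor, if present, has a positive root. Its Jacobian determinant has constant sign, since $\Omega$ is connected.

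The polynomial $q_0$ arises from exactly $m!$ such lists, namely the orderings of its irreducible quadratic factors. The corresponding $\theta$ all lie in $\Theta\subset U$.

At one of these lists $(\varphi_j)$, the derivative of multiplication is

$$(\dot\varphi_j)\mapsto\sum_j\dot\varphi_j\prod_{i\ne j}\varphi_i,\qquad \deg\dot\varphi_j<\deg\varphi_j.$$

If the sum vanishes, coprimality forces $\varphi_j\mid\dot\varphi_j$, and so every $\dot\varphi_j=0$. The derivative is therefore invertible.

Exchanging two quadratics leaves the product unchanged and swaps two *pairs* of coordinates, which preserves orientation. Hence all $m!$ preimages have the same Jacobian sign, and (8) yields

$$\deg(\Psi_0,U,q)=\pm\,m!\ne0.$$

It remains to make the gain of agent 1 positive. Let $\Psi^\eta(\theta)$ be the polynomial $p$ of Lemma 3 when $\varepsilon_1=0$ is replaced by $\varepsilon_1=\eta I_d$. It is continuous in $(\eta,\theta)$, and $\Psi^0=\Psi_0$. Since $\partial U$ is compact, $q\notin\Psi^\eta(\partial U)$ for all small $\eta\ge0$. The degree is thus still nonzero for small $\eta>0$, and $\Psi^\eta(\theta)=q$ for some $\theta\in U\subset\Omega$. ∎

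Placing all poles at the origin solves the design problem.

**Theorem 2.** Suppose Assumption 1 holds.

(i) For the unweighted problem, there are real scalars $\alpha_i$ and $\varepsilon_i>0$, depending only on the weighted graph, such that (3) satisfies

$$x_i(k)=\frac1N\sum_{j=1}^Nr_j,\qquad y_i(k)=0\qquad\text{for all }k\ge2N-1.$$

This holds in every dimension $d$, for all data and all initial points. In particular, the optimal rate is $0$.

(ii) For problem (2), there are parameters as in Theorem 1, depending only on the graph and the $H_i$, such that $x_i(k)=x^*$ and $y_i(k)=0$ for all $k\ge(2N-1)d$.

(iii) Let the $f_i$ be arbitrary strongly convex $C^2$ functions, and use the parameters of (ii) for $H_i=\nabla^2f_i(x^*)$. Every trajectory of (3) on which $(\xi,y)$ comes sufficiently close to $0$ satisfies $\|\xi(k)\|^{1/k}\to0$.

*Proof.* Take $\phi(z)=z^\nu$ in Theorem 1. By the Cayley–Hamilton theorem, $(I-M)^\nu$ vanishes on $\mathcal V$. Lemma 3 then gives (ii). Applying the case $d=1$ to each coordinate gives (i).

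For (iii), use the variables $\xi$ and $s_i=y_i-\nabla f_i(x_i)+\nabla f_i(x^*)$. By (4), $\sum_is_i=0$. On this linear space, (3) is a $C^1$ map $F$ with $F(0)=0$. The substitution $y=s+H\xi$ shows that $DF(0)$ is similar to $(I-M)|_{\mathcal V}$. Hence $D(F^\nu)(0)=0$, that is, $\|F^\nu(v)\|=o(\|v\|)$. Since $F$ is locally Lipschitz, the claim follows. ∎

**Example 1.** Take the unweighted problem with $N=2$, $w_{12}=1$ and, for simplicity, $\varepsilon_1=0$. For each coordinate,

$$p(u)=(u-\alpha_1)\big((u-\varepsilon_2)^2-\alpha_2u\big)-\alpha_1\varepsilon_2^2.$$

This equals $(u-1)^3$ for

$$\alpha_1=1-2^{-1/3}\approx0.2063,\qquad \varepsilon_2=(2\alpha_1)^{-1/2}\approx1.5568,\qquad \alpha_2=3-\alpha_1-2\varepsilon_2\approx-0.3199.$$

With $r=(2,0)$ and $x(0)=(0,0)$, the iterates are $x(1)\approx(0.413,0)$, $x(2)\approx(0.740,0.642)$ and $x(3)=(1,1)$. The best common parameters on this graph give the rate $0.6$.

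**Remark 2.** The design is time-invariant, so it needs no restart. Suppose the $r_i$ change during the run, and each gradient in (3) is evaluated with the data of its own time step. Then (4) still holds. In case (i), all agents hold the new average $2N-1$ steps after the last change.

**Remark 3.** Local gains alone cannot do this for ordinary consensus. For positive diagonal $E$, the matrix $I-E\mathcal L$ is diagonalizable. It reaches consensus in finite time only if it does so in one step, which requires a complete graph.

### 4.3 Necessary Conditions for Finite-Time Convergence

In this subsection we consider the unweighted problem with scalar parameters and $\varepsilon_i>0$. We may take $d=1$, so that $\nu=2N-1$ and $\gamma=\max_h|1-u_h|$. If $\gamma<1$, then $1-\gamma\le|u_h|\le1+\gamma$ and $\prod_hu_h>0$.

**Lemma 6.** We have

$$\sum_hu_h=\sum_i(\alpha_i+2\varepsilon_iD_i),\qquad \prod_hu_h=N\tau^2(\det E)^2\sum_i\frac{\alpha_i}{\varepsilon_i^2}.\tag{10}$$

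If all $\alpha_i\ge0$ and $\gamma<1$, then also

$$\sum_h\frac1{u_h}\ \ge\ \min_i\ \frac2N\sum_{j,l}\frac{g^{(l)}_{ij}}{\varepsilon_l}.\tag{11}$$

*Proof.* The first identity is the trace of $M$. Put $X=sI+E\mathcal L$. Whenever $X$ is invertible, a Schur complement in (6) gives

$$\chi(-s)=(\det X)^2\det\big(I+sX^{-T}X^{-1}A\big).\tag{12}$$

Expand the last factor in principal minors, and apply the Cauchy–Binet formula and Jacobi's complementary minor identity. This gives

$$s\prod_h(s+u_h)=\sum_{|S|=|T|}s^{|S|}\Big(\prod_{i\in S}\alpha_i\Big)\big(\det X_{S^cT^c}\big)^2.\tag{13}$$

The terms with $|S|\ne1$ are $O(s^2)$. Their $s^2$ coefficients are nonnegative when all $\alpha_i\ge0$.

For the remaining terms, note that $\mathcal Lg^{(l)}=I-\mathbf e_l\mathbf 1^T$. Thus $\mathcal L+s\mathbf e_l\mathbf e_l^T$ has inverse $s^{-1}\mathbf 1\mathbf 1^T+g^{(l)}$ and determinant $s\tau$, and its adjugate is $\tau(\mathbf 1\mathbf 1^T+sg^{(l)})$. This determines the derivative of the adjugate at $\mathcal L$ in every diagonal direction. Since $X=E(\mathcal L+sE^{-1})$, for $S=\{i\}$ and $T=\{j\}$ we get

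$$\det X_{S^cT^c}=\pm\frac{\tau\det E}{\varepsilon_i}\Big(1+s\sum_l\frac{g^{(l)}_{ij}}{\varepsilon_l}+O(s^2)\Big).$$

The coefficient of $s$ in (13) now gives the product in (10). The ratio of the coefficients of $s^2$ and $s$ is $\sum_h1/u_h$. It is at least the average of $\frac2N\sum_{j,l}g_{ij}^{(l)}/\varepsilon_l$ over $i$, with weights proportional to $\alpha_i/\varepsilon_i^2$. This proves (11). ∎

**Theorem 3.** Suppose Assumption 1 holds, and consider the unweighted problem with real $\alpha_i$ and $\varepsilon_i>0$.

(i) If all $\alpha_i\ge0$, then $\gamma>0$. On the path with unit weights, moreover, $\gamma\ge1-64/N$.

(ii) If all $\varepsilon_i$ are equal, then

$$\gamma\ge\frac{N^{1/\nu}-1}{N^{1/\nu}+1}.$$

(iii) Suppose the same parameters are used on all $N$-node graphs with $[\lambda_2,\lambda_N]\subseteq[\underline\lambda,\overline\lambda]$, and let $\kappa=\underline\lambda/\overline\lambda$. Then the worst-case rate is at least

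$$\frac{1-\kappa^{1-1/\nu}}{1+\kappa^{1-1/\nu}}.$$

*Proof.* We may assume that the rates in question are below $1$.

(i) Suppose $\gamma=0$, so that $\chi(u)=u(u-1)^\nu$. Let $\ell>0$ be the largest eigenvalue of $\tilde{\mathcal L}=E^{1/2}\mathcal LE^{1/2}$. For $u>\ell$, put $G=(uI-E\mathcal L)^{-1}$ and $Q(u)=uGAG^T\succeq0$. By (12),

$$\chi(u)=\det(uI-\tilde{\mathcal L})^2\det(I-Q(u)).$$

Since $Q(u)\to0$ as $u\to\infty$, continuity gives $Q(u)\prec I$ for all $u>\max\{1,\ell\}$. If $\ell>1$, letting $u\downarrow\ell$ would give $\chi(\ell)=0$, which is false. Hence $\ell\le1$.

For $u>1$, we have $G_{ii}=[(uI-\tilde{\mathcal L})^{-1}]_{ii}\ge1/u$. Therefore

$$1>Q_{ii}(u)\ge u\alpha_iG_{ii}^2\ge\alpha_i/u,$$

and so $\alpha_i\le1$.

The matrix $R=I-\tilde{\mathcal L}$ is positive semidefinite and has eigenvalue $1$, so $\operatorname{tr}R\ge1$. The eigenvalues of $I-M$ are $1,0,\dots,0$. Computing traces from (5) gives

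$$1=\operatorname{tr}(I-M)=2\operatorname{tr}R-\sum_i\alpha_i,$$

$$1=\operatorname{tr}\big((I-M)^2\big)=2\|R-A\|_F^2+\sum_i\alpha_i(2-\alpha_i).$$

The first identity gives $\sum_i\alpha_i\ge1$. Since $\alpha_i(2-\alpha_i)\ge\alpha_i$, the second forces $R=A$. Then $\mathcal L$ is diagonal, contradicting connectedness.

On the path, $g^{(l)}$ is entrywise nonnegative, and $g^{(l)}_{ij}=|l-j|$ for $j$ between $i$ and $l$. Thus $2\sum_jg_{ij}^{(l)}\ge(l-i)^2$. Also, $\sum_l\varepsilon_l\le\nu$ by (10), and $\sum_l|l-i|\ge(N^2-1)/4$. By (11) and the Cauchy–Schwarz inequality,

$$\frac{\nu}{1-\gamma}\ge\min_i\frac1N\sum_l\frac{(l-i)^2}{\varepsilon_l}\ge\frac{(N^2-1)^2}{16N\nu}.$$

Since $N\nu\le2(N^2-1)$, this gives $1-\gamma\le64/N$.

(ii) Let $\sigma=\sum_i\alpha_i$ and $\ell_i=\varepsilon\lambda_i$. By (10) and Lemma 1,

$$\sum_hu_h=\sigma+2\sum_{i\ge2}\ell_i,\qquad N\prod_hu_h=\sigma\prod_{i\ge2}\ell_i^2.$$

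Thus $\sigma>0$. The AM–GM inequality for the $\nu$ numbers $\sigma,\ell_2,\ell_2,\dots,\ell_N,\ell_N$ yields $1+\gamma\ge N^{1/\nu}(1-\gamma)$.

(iii) The class contains the complete graphs with edge weights $\underline\lambda/N$ and $\overline\lambda/N$. By (10), their products $\prod_hu_h$ have ratio $\kappa^{2N-2}$. If both rates are at most $\gamma$, then $(1-\gamma)^\nu\le\kappa^{\nu-1}(1+\gamma)^\nu$, which is the claim. ∎

**Remark 4.** As $N\to\infty$, the bound in (iii) tends to $(1-\kappa)/(1+\kappa)$, whereas (1) is $1-\kappa+O(\kappa^{3/2})$. On large, poorly connected networks known only through spectral bounds, local parameters can therefore improve $1-\gamma$ by at most a factor of about two. On a known path, they give termination in $2N-1$ iterations, and no algorithm can use fewer than $N-1$ communication rounds.

## 5. Conclusion

We have shown that the optimal rate of DIGing with constant local parameters is zero on every connected weighted graph. Two real numbers per agent suffice to solve the unweighted problem in $2N-1$ iterations, and matrix parameters extend this to all strongly convex quadratics. On the unweighted problem with positive gains, the gains must differ and some step size must be negative.

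Theorem 1 is an existence result. The parameters solve a polynomial system that depends on the whole graph and on the Hessians, and we have not bounded the cost of solving it, the transient, or the sensitivity to rounding. These bounds, and the extension to directed graphs, remain open.

## References

- Alexander, J.C. (1978). The additive inverse eigenvalue problem and topological degree. *Proc. Amer. Math. Soc.*, 70, 5–7.
- Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer.
- Eremenko, A. and Gabrielov, A. (2002). Pole placement by static output feedback for generic linear systems. *SIAM J. Control Optim.*, 41.
- Friedland, S. (1975). On inverse multiplicative eigenvalue problems for matrices. *Linear Algebra Appl.*, 12, 127–137.
- Hadeler, K.P. (1971). Existenz- und Eindeutigkeitssätze für inverse Eigenwertaufgaben mit Hilfe des topologischen Abbildungsgrades. *Arch. Rational Mech. Anal.*, 42.
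- Hendrickx, J.M., Jungers, R.M., Olshevsky, A., and Vankeerberghen, G. (2014). Graph diameter, eigenvalues, and minimum-time consensus. *Automatica*, 50. arXiv:1211.6324.
- Nedić, A., Olshevsky, A., and Shi, W. (2017a). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27. arXiv:1607.03218.
- Nedić, A., Olshevsky, A., Shi, W., and Uribe, C.A. (2017b). Geometrically convergent distributed optimization with uncoordinated step-sizes. *American Control Conference*. arXiv:1609.05877.
- Nguyen, E.D.H., Jiang, X., Ying, B., and Uribe, C.A. (2023). On graphs with finite-time consensus and their use in gradient tracking. arXiv:2311.01317.
- Pu, S., Shi, W., Xu, J., and Nedić, A. (2021). Push–pull gradient methods for distributed optimization in networks. *IEEE Trans. Automat. Control*, 66.
- Pushkar', P.E. (1997). On some topological proofs of the fundamental theorem of algebra (in Russian). *Matematicheskoe Prosveshchenie*, Ser. 3, 1.
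- Sundaram, S. and Hadjicostis, C.N. (2008). Distributed function calculation and consensus using linear iterative strategies. *IEEE J. Sel. Areas Commun.*, 26, 650–660.
- Tian, Q., Chai, L., and Xu, J. (2026a). Optimal parameter design for DIGing on minimizing unweighted sum of squares. arXiv:2607.25463.
- Tian, Q., Chai, L., and Xu, J. (2026b). Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.
- Xu, J., Zhu, S., Soh, Y.C., and Xie, L. (2015). Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. *IEEE Conference on Decision and Control*.
- Yi, J.-W., Chai, L., and Zhang, J. (2021). Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions. arXiv:2110.09678.
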